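# Cancelling Drifts with Finite Memory – Limits of Quantum Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Bondarenko, Salzmann and Schmiesing proved that a feed-forward quantum neural network cannot cancel a linear phase drift: on a training sequence of length $T$ its fidelity exceeds $1/2$ by at most $O(T^{-1/3})$. A quantum recurrent neural network with $\lceil\log_2T\rceil$ memory qubits cancels the drift exactly. We extend the impossibility result to recurrent networks with an arbitrary quantum memory. For every drift speed and every $T$ we determine the necessary number of memory qubits up to a constant factor. For almost every speed it is $\Theta(\log T)$. For a memory of fixed dimension $D$ we prove a dichotomy. Either the drift has period at most $D$ and can be cancelled exactly, or the best expected fidelity is $1/2+O(T^{-1/2})$. One memory qubit attains this rate, and no fixed classical memory does.**

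## Introduction

A quantum recurrent neural network (QRNN) applies one channel again and again to a fresh input and a memory [1]. The channel is built from the dissipative networks of [2]. Since it does not change from step to step, everything the network knows about the elapsed time must be held in the memory.

Drift mitigation isolates this requirement. At step $t$ the network receives a qubit with relative phase $\phi_t$ and should return a qubit with phase $\phi_t-vt$. The main quantitative result of [1], Lemma 4 there, treats independent uniform phases. With probability at least $1-\eta$, every network *without* memory has average fidelity at most

$$
\frac12+\frac{c}{\sqrt\eta\,|1-e^{iv}|}\,T^{-1/3}. \tag{1}
$$

A binary counter on $\lceil\log_2T\rceil$ qubits reaches fidelity one. Memories between these extremes were examined in [1] only numerically.

For a classical memory, sustained oscillations are constrained by the possible eigenvalues of stochastic matrices [3]. There is no such constraint on a quantum memory, because a single rotating qubit stores $e^{-ivt}$ forever. The obstacle is that the memory must also be read at every step, and reading disturbs it.

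This disturbance has been studied in several forms. Quantum reference frames degrade under particular repeated operations [4]. A finite system cannot broadcast asymmetry exactly [5, 6], and [5] gives a quantitative trade-off for pure initial states. Sharp bounds are known for single ticks and reset clocks [7], and for lasers whose beam has nearly ideal statistics [8]. A trained network need not satisfy any of these assumptions. The memory bounds of [9] concern the exact generation of a process. Those of [10] allow errors, but give the simulator an external clock, which would make drift mitigation free. We know of no earlier quantitative bound for this task that covers every channel on a memory of dimension $D\ge2$.

We prove such bounds here. The closest precedent for our method is Berbee's theorem [11], which relates the limiting dependence between the past and the future of an ergodic process to a period. We need a finite, quantitative statement of this kind without stationarity. To obtain it we select a time scale by an information increment, in the spirit of [12], and combine this with a density increment in the spirit of [13].

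## Results

**The network and the task.** Write $|\phi\rangle=(|\!\downarrow\rangle+e^{i\phi}|\!\uparrow\rangle)/\sqrt2$ and $\lambda=e^{iv}$. A QRNN with memory dimension $D$ consists of an initial state $\rho$ on $\mathbb C^D$ and a channel $\mathcal N$ from the memory and an input qubit to an output qubit and the memory. We allow every channel, so the hidden layers may have any width and depth. Feed-forward networks are the case $D=1$. We call the memory *classical* if $\mathcal N$ begins by dephasing it in a fixed basis.

The phases $\phi_0,\dots,\phi_{T-1}$ are independent with a common, arbitrary distribution. The cost, which is to be maximised, is the local cost of [1],

$$
C=\frac1T\sum_{t=0}^{T-1}\langle\phi_t-vt|\,\rho^{\rm out}_t\,|\phi_t-vt\rangle ,
$$

where $\rho_t^{\rm out}$ is the reduced state of output $t$. Define

$$
\overline C_D=\max_{\mathcal N,\rho}\mathbb E\,C,\qquad C_D=\max_{\mathcal N,\rho}C .
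$$

The first is the best expected performance on test data. The second is the best performance on the training sequence when the network is chosen after the phases are known. The bound (1) concerns $C_1$.

**The memory needed for a drift.** The difficulty of the task is measured by

$$
Q=Q(v,T)=\min_{q\in\mathbb N,\ q\ge1}\ \max\{q,\ T|1-\lambda^q|\}.
$$

This number is small when the drift is nearly periodic, with a short period, on the time scale $T$.

**Theorem 1 (Arbitrary memory).** *There are absolute constants $b,c>0$ such that, for all $v$, $T$ and $D$,*

$$
\overline C_D\le\frac12+\frac{2D}{Q^{b}}, \tag{2}
$$

*and, for $0<\eta<1$, with probability at least $1-\eta$,*

$$
C_D\le\frac12+\frac{cD^2\sqrt{\ln(2T/\eta)}}{Q^{b/2}}. \tag{3}
$$

*Conversely, for $0<\varepsilon<1$ there is a network with a classical memory of dimension at most $4Q/\varepsilon$ that has $C\ge1-\varepsilon$ on every input sequence.*

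**Corollary 1.** *Fix $\gamma\in(1/2,1)$. The least number $m$ of memory qubits with which the expected cost $\gamma$ can be reached satisfies*

$$
b\log_2Q-O(1)\le m\le\log_2Q+O(1),
$$

*with implied constants depending only on $\gamma$. For almost every $v$, $m=\Theta(\log T)$.*

The last claim follows because $Q\le\sqrt{2\pi T}$ by Dirichlet's approximation theorem. In the other direction, the Borel–Cantelli lemma gives $|1-\lambda^q|\ge c_vq^{-2}$ for almost every $v$, and then $Q\ge(c_vT)^{1/3}$.

For such $v$, the counter of [1] therefore has the optimal number of qubits up to a constant factor. With fewer than $c'\log T$ qubits, for a small constant $c'>0$, even the training cost is polynomially close to $1/2$.

**Networks with a fixed memory.** When $D$ does not grow with $T$, we can identify the exact exponent.

**Theorem 2 (Fixed memory).** *If $\lambda^q=1$ for some $1\le q\le D$, then $\overline C_D=C_D=1$. Otherwise there is $K=K(D,v)$ such that, for all $T$,*

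$$
\overline C_D\le\frac12+\frac K{\sqrt T}, \tag{4}
$$

*and, with probability at least $1-\eta$,*

$$
C_D\le\frac12+K\sqrt{\frac{\ln(2T/\eta)}T}. \tag{5}
$$

*For $D\ge2$, both $\overline C_D$ and $C_D$ are always at least $\frac12+\frac1{8\sqrt T}$.*

Thus every fixed memory obeys a bound that decays faster than (1), unless it can count a whole period. Two special cases admit elementary refinements.

**Proposition 1.**

*(a) For uniform phases and $\lambda\ne1$, with probability at least $1-\eta$,*

$$
C_1\le\frac12+\frac1{T|1-\lambda|}+2\sqrt{\frac{\ln(8/\eta)}T}.
$$

*Moreover, $C_1\ge\frac12+(8T)^{-1/2}$ with probability at least $1/8$.*

*(b) If $\lambda^q\ne1$ for all $1\le q\le D$, then networks with a classical memory of dimension $D$ have $\mathbb E\,C\le\frac12+K'(D,v)/T$.*

**The method of proof.** Measuring the outputs turns the network into a source of classical letters, and the cost into a Fourier coefficient of that source (Appendix A). The memory carries at most $\ln D$ nats from the past to the future, and this budget is shared between all time scales. At some scale, therefore, separated blocks of letters are nearly independent, while a long block reveals little more about the time than a short one (Appendix B). These two properties force a short period (Appendix C). A short period is compatible with the frequency $v$ only if $Q$ is small (Appendix D). The exponent $1/2$ needs an additional martingale argument (Appendix E). The constructions and Proposition 1 are treated in Appendix F.

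## Discussion

For drift mitigation at a fixed fidelity, a quantum memory saves at most a constant factor in the number of bits. At a fixed memory size it changes the expected advantage over guessing from $O(1/T)$ to $\Theta(1/\sqrt T)$. For this task, these statements answer the question in [1] of when a classical memory can replace a quantum one.

The results also delimit the universality of QRNNs. It is argued in [1] that every causal automaton with finite input and output systems has a finite memory. This holds for a fixed number of steps, but fails for unlimited time.

To see this, take $v/2\pi$ irrational and shift the phase of input $t$ by $\vartheta-vt$, with a single uniformly random offset $\vartheta$. This process is causal and invariant under time translations, as required in [14]. The statistic $S_T$ of Appendix A has conditional mean $Te^{i\vartheta}/2$, so $\mathbb E|S_T|^2\ge T^2/4$. Every QRNN with a finite memory has $\mathbb E|S_T|^2=O(T)$ by Proposition 3.

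Several questions remain. Our exponent $b$ is effective but very small; what is its best value? Our constant $K(D,v)$ grows very quickly with $D$; is it polynomial in $D$ for badly approximable $v/2\pi$? Is the logarithm in (5) needed when $D\ge2$?

## Appendix A: From the network to a measurement record

For a qubit state $\varrho$, put $z(\varrho)=2\langle\uparrow\!|\varrho|\!\downarrow\rangle$. Then $|z(\varrho)|\le1$ and

$$
\langle\psi|\varrho|\psi\rangle=\tfrac12+\tfrac12\operatorname{Re}\big(e^{-i\psi}z(\varrho)\big). \tag{A1}
$$

Measure output $t$ with the POVM $\{\frac12|\phi_t+j\pi/2\rangle\langle\phi_t+j\pi/2|\}_{j=0}^3$ and record $Y_t=i^j$. Given the phases, $Y_t$ has mean $\frac12e^{-i\phi_t}z(\rho_t^{\rm out})$. For an interval $J$ of integers, write

$$
S_J=\sum_{t\in J}\lambda^tY_t,\qquad S_n=S_{[0,n)} .
$$

By (A1),

$$
C=\frac12+\frac1T\operatorname{Re}\mathbb E[S_T\mid\phi_0,\dots,\phi_{T-1}]. \tag{A2}
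$$

Drawing a phase, applying $\mathcal N$ and measuring the output defines an instrument $(\mathcal M_y)_{y\in\{\pm1,\pm i\}}$ on the memory. It is the same at every step, so

$$
P(Y_0=y_0,\dots,Y_{n-1}=y_{n-1})=\operatorname{tr}\mathcal M_{y_{n-1}}\circ\dots\circ\mathcal M_{y_0}(\rho).
$$

We call any process of this form a *source of dimension $D$*. Sources have two properties.

* **Restart.** Conditionally on $Y_0,\dots,Y_{c-1}$, and for any $a\ge c$, the process $(Y_{a+t})_{t\ge0}$ is a source with the same instrument and some initial state.
* **Domination.** For every initial state, each word $w$ has probability at most $D\nu(w)$, where $\nu$ is the law for the initial state $\mathbb 1/D$.

Domination is just the inequality $\rho\le\mathbb 1$, the observation behind Nayak's decoding bound [15].

The following lemma passes from a single network to the best network on the training sequence.

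**Lemma 1.** *Let $\beta>0$, and suppose that $\mathbb E\,e^{\beta\operatorname{Re}S_T}\le e^{\alpha}$ for all sources of dimension $D$. Put $x=17D^4\ln(6T^2)+\ln(1/\eta)$. With probability at least $1-\eta$,*

$$
C_D\le\frac12+\frac{\alpha+x}{\beta T}+\frac1T .
$$

*Proof.* For a fixed network, (A2) and Jensen's inequality give $\mathbb E\,e^{\beta T(C-1/2)}\le e^\alpha$. Hence $C>\frac12+\frac{\alpha+x}{\beta T}$ has probability at most $e^{-x}$.

The channels lie in the diamond-norm unit ball of a real space of dimension $16D^4$. The initial states lie in the trace-norm unit ball of a real space of dimension $D^2$. By the volume bound, the networks have a net of radius $1/(2T^2)$ with at most $(6T^2)^{17D^4}$ elements. Passing to a nearest element of the net changes $C$ by at most $(T+1)/(2T^2)\le1/T$. A union bound completes the proof. ∎

## Appendix B: Selecting a time scale

All sequences are cut off at a sufficiently late finite time. Entropies $H$ and mutual informations $I$ are in nats.

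Fix an integer $R\ge1$. Let $s$ be uniform on $\{0,\dots,R-1\}$ and independent of everything else. For an interval $J$, let $Y_{<J}$ and $Y_{>J}$ be the letters before and after $J$. Let $Y_{J+s}$ be the word $(Y_{t+s})_{t\in J}$. This word consists of the letters only and does not include the value of $s$.

Let $J$ have four equal quarters $J^1,\dots,J^4$, numbered from left to right, each of length at least $R$. For any law $\mu$ of $Y$, define the *defect*

$$
\operatorname{def}(\mu,J)=I(Y_{<J^3}:Y_{>J^3})+I(s:Y_{J+s}\mid Y_{J^1+s})+I(s:Y_{J+s}\mid Y_{J^4+s}).
$$

We say that $\mu$ is *$\chi$-dominated on $J$* if there is a probability distribution $\nu$ such that, for each value of $s$, the law of $Y_{J+s}$ is at most $\chi\nu$.

We look for a small defect by a random descent through nested intervals. Its data are a source $P$ of dimension $D$, an event $\mathcal E$ of positive probability, and a rule $f(Y,J)\in\{0,1,2,3,4\}$.

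Draw $Y$ from $P(\cdot\mid\mathcal E)$. Start with $J_0=[0,4^h\ell)$, where $\ell\ge R$, and with the cut $c_0=0$. For $k=0,\dots,h-1$, reveal $f_k=f(Y,J_k)$ and move as follows.

* If $f_k=j\ne0$, the move is *forced*. Set $J_{k+1}=J_k^j$ and $c_{k+1}=c_k$.
* If $f_k=0$, the move is *free*. Choose $j\in\{1,\dots,4\}$ uniformly with fresh randomness and set $J_{k+1}=J_k^j$. Set $c_{k+1}=c_k$ if $j=1$, and $c_{k+1}=\min J_k$ otherwise.

Note that $c_k\le\min J_k$. The *history* is the list of flags $f_i$ and moves so far. Let $\mu_k$ be the law of $Y$ given $Y_{[0,c_k)}$ and the history up to and including $f_k$. Put

$$
\Lambda=\ln\frac D{P(\mathcal E)}+\sum_{k<h}H(f_k).
$$

**Lemma 2 (The defects share one budget).** *We have*

$$
\sum_{k<h}\mathbb E\big[\mathbb 1_{f_k=0}\operatorname{def}(\mu_k,J_k)\big]\le64\Lambda .
$$

*Moreover, $\mu_k$ is $\chi_k$-dominated on $J_k$ for a random $\chi_k\ge1$ with $\mathbb E\ln\chi_k\le\Lambda$. If $P(\mathcal E)=1$ and $f\equiv0$, one can take $\chi_k=D$.*

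*Proof.* Given a history $\tau$, the law of $Y$ is $P(\cdot\mid\mathcal E_\tau)$. Here $\mathcal E_\tau$ is the part of $\mathcal E$ on which $f$ takes the recorded values on the recorded intervals. The ratio $P(\mathcal E_\tau)/P(\mathcal E)$ is the product of the successive conditional probabilities of these values. At every stage, therefore,

$$
\mathbb E\ln\frac D{P(\mathcal E_\tau)}\le\Lambda. \tag{B1}
$$

By restart and domination we may take $\chi_k=D/P(\mathcal E_\tau\mid Y_{[0,c_k)})$. Its conditional mean given $\tau$ is at most $D/P(\mathcal E_\tau)$. Jensen's inequality and (B1) prove the claims about $\chi_k$.

For a law of $Y$, an interval $J$ and a cut $c\le\min J$, write $X=Y_{[0,c)}$ and define

$$
\Xi=I(Y_{<J}:Y_{>J}),\qquad \Pi=I(X:Y_{>J}),\qquad \Psi=I(s:Y_{J+s}\mid X).
$$

We follow the potential $\Theta=3\Xi+4\Pi-\Psi$ along the descent, always evaluated in the law $P(\cdot\mid\mathcal E_\tau)$.

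*The endpoints.* If a joint law is at most $\chi$ times a product law, its mutual information is at most $\ln\chi$. Restart and domination thus give $\Pi\le\Xi\le\ln(D/P(\mathcal E_\tau))$. At the start they also give $\Psi\le\ln(D/P(\mathcal E))$. So $\Theta\ge-\Lambda$ at the start, and $\mathbb E\,\Theta\le7\Lambda$ at the end.

*Revealing a flag.* Conditioning on $f_k$ changes any conditional mutual information by at most $H(f_k)$ on average. Hence $\mathbb E\,\Theta$ falls by at most $8H(f_k)$.

*A forced move.* The law and the cut are unchanged, and the interval shrinks. So $\Xi$ and $\Pi$ do not decrease and $\Psi$ does not increase.

*A free move.* The law is again unchanged. Put

$$
\Gamma=\Xi-\Pi,\qquad G_j=I(Y_{<J^j}:Y_{>J^j}\mid X),\qquad E_j=I(s:Y_{J+s}\mid Y_{J^j+s},X).
$$

Let $\Xi_j,\Pi_j,\Psi_j,\Theta_j$ be the values after the move to $J^j$. The chain rule gives

$$
\Xi_j=I(X:Y_{>J^j})+G_j\ge\Pi+G_j=\Xi+G_j-\Gamma .
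$$

For $j=1$ we have $\Pi_1\ge\Pi$ and $\Psi_1=\Psi-E_1$. For $j\ge2$ the new past is $Y_{<J}$, so $\Pi_j\ge\Xi=\Pi+\Gamma$. In this case also

$$
\Psi_j\le I(s,Y_{<J}:Y_{J^j+s}\mid X)=\Psi-E_j+I(Y_{<J}:Y_{J^j+s}\mid X,s)\le\Psi-E_j+G_1,
$$

because $J^j+s$ lies to the right of $J^1$. Summing over $j$,

$$
\sum_j(\Theta_j-\Theta)\ge3\sum_jG_j-12\Gamma+12\Gamma+\sum_jE_j-3G_1\ge G_3+E_1+E_4 .
$$

The right side is the average of $\operatorname{def}(\mu_k,J_k)$ over $X$.

Adding all the changes gives

$$
\frac14\sum_{k<h}\mathbb E\big[\mathbb 1_{f_k=0}\operatorname{def}(\mu_k,J_k)\big]-8\sum_{k<h}H(f_k)\le8\Lambda,
$$

which proves the lemma. ∎

## Appendix C: A small defect forces a short period

Write $\mu_s^J$ for the law of $Y_{J+s}$ at a fixed value of $s$. Let $\operatorname{TV}$ denote total variation distance, with values in $[0,1]$.

**Lemma 3.** *Let $0<\delta\le1/100$ and let $M$ be a positive integer. Suppose that $\operatorname{def}(\mu,J)\le\delta^4$, that $\mu$ is $\chi$-dominated on $J$, and that*

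$$
\chi\Big(\frac1M+\frac1R\Big)<1-10\delta,\qquad R\,|1-\lambda^q|\ge4\pi q\quad(1\le q<M). \tag{C1}
$$

*Then there are $s_1,s_2,s_3\in\{0,\dots,R-1\}$ such that the laws $\mu^J_{s_i}$ are pairwise within distance $12\delta$, and $0$ lies in the convex hull of $\lambda^{s_1},\lambda^{s_2},\lambda^{s_3}$.*

*Proof.* Put $A=J^1$ and $B=J^4$. Let $K_A$ be the conditional law of $Y_{J+s}$ given $Y_{A+s}$, with $s$ random. Define $K_B$ in the same way.

The second term of the defect is the average over $s$ of the relative entropy of $\mu_s^J$ with respect to $\mu_s^AK_A$. The third term is its analogue for $B$. Call $s$ *good* if

$$
\operatorname{TV}(\mu_s^J,\mu_s^AK_A)\le\delta\quad\text{and}\quad\operatorname{TV}(\mu_s^J,\mu_s^BK_B)\le\delta .
$$

By the inequalities of Pinsker and Markov, at most $2\delta R$ shifts are not good.

For good $s,s'$, write $d_J=\operatorname{TV}(\mu_s^J,\mu_{s'}^J)$, and define $d_A,d_B$ similarly. Data processing gives

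$$
\max(d_A,d_B)\le d_J\le\min(d_A,d_B)+2\delta. \tag{C2}
$$

*Step 1: two good shifts are either close or nearly distinguishable.* Let $\hat\mu_a$ be the $B$-marginal of $K_A(a)$. The interval $A+s$ lies before $J^3$, and $B+s$ lies after it. By the first term of the defect and Pinsker's inequality, the joint law of these two words is within $\delta^2$ of $\mu_s^A\otimes\mu_s^B$. For good $s$ it follows that

$$
\sum_a\mu_s^A(a)\operatorname{TV}(\hat\mu_a,\mu_s^B)\le\delta+\delta^2\le2\delta. \tag{C3}
$$

Sum the inequality $d_B\le\operatorname{TV}(\hat\mu_a,\mu_s^B)+\operatorname{TV}(\hat\mu_a,\mu_{s'}^B)$ with the weights $\min(\mu_s^A(a),\mu_{s'}^A(a))$. This gives $(1-d_A)d_B\le4\delta$. By (C2), $(1-d_J)d_J\le6\delta$, and so

$$
d_J\le12\delta\qquad\text{or}\qquad d_J\ge1-12\delta. \tag{C4}
$$

Write $s\sim s'$ in the first case. Since $24\delta<1-12\delta$, this is an equivalence relation on the good shifts.

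*Step 2: the relation is invariant under translation.* Suppose that $s\sim s'$ and that $s+r$ and $s'+r$ are good. Then $|r|<R$. If $r\ge0$, we have $A+r\subset J$, so the translated pair has $d_A\le12\delta$. If $r<0$, we have $B+r\subset J$, so it has $d_B\le12\delta$. In either case (C2) and (C4) give $s+r\sim s'+r$.

*Step 3: there are equivalent shifts at a distance $q$ with $1\le q<M$.* Suppose not. Then each class has at most $\lceil R/M\rceil$ elements. For a word $a$, let $\mathcal L(a)$ be the set of good $s$ with $\operatorname{TV}(\hat\mu_a,\mu_s^B)\le1/4$. By (C2) and (C4), $\mathcal L(a)$ is contained in one class.

For good $s$ and $a$ drawn from $\mu_s^A$, (C3) shows that $s\in\mathcal L(a)$ with probability at least $1-8\delta$. Domination now gives

$$
1-10\delta\le\frac1R\sum_a\sum_{s\in\mathcal L(a)}\mu_s^A(a)\le\frac{\chi\lceil R/M\rceil}R,
$$

contrary to (C1).

*Step 4: multiples of $q$.* For integers $r,r'\in[0,R/2]$, there is an $s$ with $s$, $s+r$ and $s+r'$ all good. Indeed, there are at least $R/2$ candidates and at most $6\delta R$ are excluded.

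By Step 2, all good pairs at distance $q$ are equivalent. Suppose the same holds at distance $nq$, and that $(n+1)q\le R/2$. A good triple $s,\ s+nq,\ s+(n+1)q$ yields one equivalent pair at distance $(n+1)q$. By Step 2, all good pairs at this distance are then equivalent. The claim thus holds for every multiple of $q$ up to $R/2$.

Write $\lambda^q=e^{i\omega}$ with $0<|\omega|\le\pi$, and put $n=\lfloor\pi/|\omega|\rfloor$. By (C1),

$$
(n+1)q\le\frac{2\pi q}{|\omega|}\le\frac{2\pi q}{|1-\lambda^q|}\le\frac R2 .
$$

The points $1,\ e^{in\omega},\ e^{i(n+1)\omega}$ divide the circle into arcs of length at most $\pi$, so their convex hull contains $0$. A good triple $s,\ s+nq,\ s+(n+1)q$ has the required properties. ∎

In both applications we use the function $g(w)=\sum_{t\in J}\lambda^tw_t$ on words. It satisfies

$$
S_{J+s}=\lambda^sg(Y_{J+s}),\qquad |S_{J+s}-S_J|\le2R. \tag{C5}
$$

## Appendix D: Bounding the cost for an arbitrary memory

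**Proposition 2.** *There is an absolute constant $b\in(0,1/2]$ such that every source of dimension $D$ satisfies $|\mathbb E S_T|\le2D\,Q(v,T)^{-b}\,T$.*

*Proof.* Put $\delta=1/100$. With $H_2$ the binary entropy, fix $0<\theta\le1/80$ so small that

$$
\theta^2+H_2(20\theta)+20\theta\ln4\le\delta^4/256. \tag{D1}
$$

We may assume that $\varepsilon=|\mathbb ES_T|/T$ is positive. Put $h=\lceil\theta^{-2}\ln(4D/\varepsilon)\rceil$. We show that $Q\le e^{12h}$. Since $h\le4\theta^{-2}\ln(2D/\varepsilon)$, this proves the proposition with $b=\theta^2/48$.

Suppose that $Q>e^{12h}$. Then $T\ge Q/2>e^{12h}/2$. Also $\varepsilon/4\ge e^{-h}$. Set

$$
\ell=\lfloor T/4^h\rfloor,\qquad J_0=[0,4^h\ell),\qquad R=\lfloor e^{-6h}T\rfloor,\qquad M=\lceil4e^h\rceil .
$$

Then $M\le R\le\ell$ and $T-|J_0|<4^h\le\varepsilon T/2$.

Choose a complex number $u$ of modulus one with $u\,\mathbb ES_T=\varepsilon T$, and write $W_J=\operatorname{Re}(uS_J)$. We have $\mathbb EW_{J_0}\ge\varepsilon|J_0|/2$ and $W_J\le|J|$. The event

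$$
\mathcal E=\{W_{J_0}\ge\varepsilon|J_0|/4\}
$$

therefore has probability at least $\varepsilon/4$.

Let $f(Y,J)$ be the least $j$ with $W_{J^j}>(1+\theta)W_J/4$, and let it be $0$ if there is no such $j$. Run the descent of Appendix B with this event and rule.

*Few moves are forced.* Consider the density $W_{J_k}/|J_k|$. A forced move multiplies it by more than $1+\theta$, so its logarithm rises by at least $\theta/2$.

At a free move, the four possible factors have mean one and lie in $[1-3\theta,1+\theta]$. In particular the density stays positive. Since $\ln y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, its logarithm falls by at most $9\theta^2$ on average.

The density starts at $\varepsilon/4$ or more and never exceeds one. If $p$ is the expected fraction of forced moves, then

$$
\tfrac12\theta ph-9\theta^2h\le\ln(4/\varepsilon)\le\theta^2h,
$$

so $p\le20\theta$. By concavity, $\sum_kH(f_k)\le h\,(H_2(p)+p\ln4)$. Together with (D1), this gives $\Lambda\le\delta^4h/256$.

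*Lemma 3 applies at some stage.* Choose $k$ uniformly from $\{0,\dots,h-1\}$. Each of the following events has probability at most $1/4$, the last two by Lemma 2 and Markov's inequality:

* $f_k\ne0$;
* $f_k=0$ and $\operatorname{def}(\mu_k,J_k)>\delta^4$;
* $\chi_k>e^h$.

Hence some realisation $(\mu,J)$ of $(\mu_k,J_k)$ has defect at most $\delta^4$ and is $e^h$-dominated.

The first condition in (C1) holds because $e^h(1/M+1/R)\le1/2$. For $q<M$ we have $q<4e^h<Q$, so $T|1-\lambda^q|\ge Q$. It follows that $R|1-\lambda^q|\ge e^{6h}/2\ge4\pi q$. Let $s_1,s_2,s_3$ be the shifts given by Lemma 3.

*The contradiction.* Every move multiplies $W$ by at least $1/8$. For every $Y$ in the support of $\mu$, therefore,

$$
W_J\ge8^{-h}e^{-h}T/2>2R .
$$

By (C5), $\operatorname{Re}(u\lambda^{s_i}g(w))>0$ for every $w$ in the support of $\mu^J_{s_i}$. The three laws are pairwise within $12\delta<1/2$, so their supports have a common word $w$. For this word all three real parts are positive. This is impossible, since a convex combination of the $\lambda^{s_i}$ vanishes. ∎

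*Proof of (2) and (3).* Equation (A2) and Proposition 2 give (2).

For (3), split $[0,T)$ into blocks of length $n=\lceil T/\sqrt Q\rceil$ and a shorter remainder. We have $Q(v,n)\ge(n/T)Q\ge\sqrt Q$. By restart and Proposition 2, the sum over a full block has conditional mean of modulus at most $2DQ^{-b/2}n$, given all earlier letters. Its real part lies in $[-n,n]$.

Applying Hoeffding's lemma block by block gives the hypothesis of Lemma 1 with

$$
\alpha=\beta\,(2DQ^{-b/2}T+n)+\beta^2nT/2 .
$$

With $\beta=\sqrt{2x/(nT)}$, we obtain

$$
C_D\le\frac12+2DQ^{-b/2}+\frac{n+1}T+\sqrt{\frac{2xn}T}
$$

with probability at least $1-\eta$. Finally, $n/T\le3Q^{-1/2}$, $b\le1/2$ and $x=O(D^4\ln(2T/\eta))$. This proves (3). ∎

## Appendix E: Bounding the cost for a fixed memory

Throughout this appendix, $\lambda^q\ne1$ for $1\le q\le D$. Fix an instrument of dimension $D$ and put

$$
S_n^*=\max_{j\le n}|S_j|,\qquad N(n)=\max_\rho\big(\mathbb E_\rho (S_n^*)^2\big)^{1/2}.
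$$

The function $N$ is nondecreasing and $N(1)=1$. By restart it is subadditive. All constants below are independent of the instrument.

**Lemma 4.** *For every $\varepsilon>0$ there is a positive integer $L=L(D,v,\varepsilon)$ such that $|\mathbb E_\rho S_{Lt}|\le\varepsilon LN(t)$ for all $\rho$ and all $t\ge1$.*

*Proof.* Take $M=D+1$. Choose $\delta\le1/100$ with $10\delta<1/(D+1)$ and $7\sqrt\delta\le\varepsilon/3$. Choose $R$ so large that (C1) holds with $\chi=D$. Choose $h\ge1$ with $64\ln D\le\varepsilon\delta^4h/3$. Put $L=4^hL_0$, where $L_0\ge\max(R,6R/\varepsilon)$ is an integer.

Run the descent on $[0,Lt)$ with the sure event and $f\equiv0$. Then $\Lambda=\ln D$. By Lemma 2 there is a $k$ such that $\operatorname{def}(\mu_k,J_k)>\delta^4$ has probability at most $\varepsilon/3$.

The interval $J_k$ is independent of $Y$ and uniform among $4^k$ intervals of length $nt$, where $n=L/4^k\ge L_0$. Thus

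$$
\mathbb E_\rho S_{Lt}=4^k\,\mathbb E\big[\mathbb E_{\mu_k}S_{J_k}\big].
$$

By restart, $|\mathbb E_{\mu_k}S_{J_k}|\le N(nt)\le nN(t)$ always.

Suppose that $(\mu,J)=(\mu_k,J_k)$ has defect at most $\delta^4$. Take the shifts of Lemma 3, and convex weights $p_i$ with $\sum_ip_i\lambda^{s_i}=0$. Let $m_i$ be the mean of $g$ under $\mu_{s_i}^J$. The second moment of $g$ under each of these laws is at most $N(nt)^2$. By the Cauchy–Schwarz inequality,

$$
|m_i-m_1|\le\sqrt{2N(nt)^2\cdot24\delta}\le7\sqrt\delta\,nN(t).
$$

Using (C5) and $N(t)\ge1$,

$$
|\mathbb E_\mu S_J|\le2R+\Big|\sum_ip_i\lambda^{s_i}(m_i-m_1)\Big|\le\tfrac23\varepsilon\,nN(t).
$$

Averaging over the two cases proves the lemma. ∎

**Proposition 3.** *There is $K_0=K_0(D,v)\ge1$ such that $N(T)\le K_0\sqrt T$ for all $T$.*

*Proof.* Equip the $d=D^2$ dimensional space of complex matrices with the norm $\|Z\|=\max_\rho|\operatorname{tr}\rho Z|$. The map $\mathcal T=\lambda\sum_y\mathcal M_y^*$ is a contraction in this norm. Put

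$$
O=\sum_yy\,\mathcal M_y^*(\mathbb 1),\qquad O_n=\sum_{t<n}\mathcal T^tO .
$$

Then $\operatorname{tr}\rho\,O_n=\mathbb E_\rho S_n$, and hence $\|O_n\|\le N(n)$.

For $r=n/(n+1)$, define the contraction

$$
U_n=\big(1+n(1-\mathcal T)\big)^{-1}=(1-r)\sum_{t\ge0}r^t\mathcal T^t .
$$

We have $U_nO=(1-r)^2\sum_{t\ge0}r^tO_{t+1}$ and $\|O_t\|\le(t/j)\|O_j\|+N(j)$ for every $j\ge1$. Therefore

$$
\|U_nO\|\le\frac{\|O_j\|}j+\frac{N(j)}n. \tag{E1}
$$

Call a pair of positive integers $n_1<n_2$ a *gap* if every eigenvalue $z$ of $\mathcal T$ is either *fast*, meaning $n_1|1-z|\ge1$, or *slow*, meaning $n_2|1-z|\le1$. We claim that every gap satisfies

$$
\frac{N(n_2)}{\sqrt{n_2}}\le K_1\frac{N(n_1)}{\sqrt{n_1}} \tag{E2}
$$

for some $K_1=K_1(D,v)\ge2$.

*Step 1: splitting the observable.* Let $F$ be the product over the fast eigenvalues, with algebraic multiplicity, of

$$
\frac{\mathcal T-z}{1-z}U_{n_1}=U_{n_1}+\frac{U_{n_1}-1}{n_1(1-z)}=1-\Big(1+\frac1{n_1(1-z)}\Big)(1-U_{n_1}).
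$$

Let $F'$ be the corresponding product over the slow eigenvalues of

$$
n_2(z-\mathcal T)U_{n_2}=1-\big(1+n_2(1-z)\big)U_{n_2}.
$$

All these operators commute. Every factor has norm at most $3$, and the scalar coefficients in the rightmost expressions have modulus at most $2$. Telescoping the products gives

$$
1-F=G(1-U_{n_1}),\qquad1-F'=G'U_{n_2},\qquad\|F\|,\|G\|,\|G'\|\le3^d .
$$

Since $1-U_{n_1}=n_1(1-\mathcal T)U_{n_1}$, we can write

$$
O=FO+(1-\mathcal T)V,\qquad V=n_1GU_{n_1}O .
$$

By (E1) with $j=n_1$, we have $\|V\|\le2\cdot3^dN(n_1)$. The Cayley–Hamilton theorem gives $F'F=0$. Hence $FO=G'FU_{n_2}O$, and

$$
a:=\|FO\|\le9^d\|U_{n_2}O\|. \tag{E3}
$$

*Step 2: a martingale.* We use Gordin's decomposition [16]. Let $\rho_n$ be the memory state conditioned on the first $n$ letters. Then

$$
Z_n=S_n+\lambda^n\operatorname{tr}\rho_nV-\operatorname{tr}\rho_0V-\sum_{t<n}\lambda^t\operatorname{tr}\rho_tFO
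$$

is a martingale. Indeed, its next increment has conditional mean $\lambda^n\operatorname{tr}\rho_n(O+\mathcal TV-V-FO)=0$.

An increment of $Z$ over at most $n_1$ steps has $L^2$ norm at most

$$
N(n_1)+2\|V\|+n_1a\le5\cdot3^dN(n_1)+n_1a .
$$

For $t\ge n_1$, $Z_t$ is a sum of at most $2t/n_1$ such increments, and they are orthogonal. Doob's inequality gives

$$
N(t)\le2\max_\rho\|Z_t\|_{L^2}+2\|V\|+ta\le20\cdot3^d\sqrt{t/n_1}\,N(n_1)+4ta. \tag{E4}
$$

*Step 3: absorbing the slow part.* Take $\varepsilon=9^{-d}/16$, the corresponding $L$ from Lemma 4, and $t=\lfloor\varepsilon n_2/L\rfloor$. If $t<n_1$, then $n_2/n_1\le L/\varepsilon$, and (E2) follows from subadditivity.

Otherwise, (E1) with $j=Lt$ and Lemma 4 give

$$
\|U_{n_2}O\|\le\frac{\varepsilon N(t)}t+\frac{LN(t)}{n_2}\le\frac{2\varepsilon N(t)}t .
$$

By (E3), $4ta\le N(t)/2$. So (E4) yields $N(t)\le40\cdot3^d\sqrt{t/n_1}\,N(n_1)$. Subadditivity gives $N(n_2)\le(4L/\varepsilon)N(t)$. This proves (E2) with $K_1=160\cdot3^dL/\varepsilon$.

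*Step 4: crossing the spectrum.* List in increasing order the integers $1$, $T$, and those floors and ceilings of the numbers $1/|1-z|$ that lie in $[1,T]$. Here $z\ne1$ runs over the eigenvalues of $\mathcal T$. The list has at most $2d+2$ entries.

Two consecutive entries either form a gap or differ by one. In the second case (E2) holds by subadditivity. Therefore $N(T)\le K_1^{2d+1}\sqrt T$. ∎

*Proof of (4) and (5).* Equation (A2) and Proposition 3 give (4).

For (5) we use the stopping argument of John and Nirenberg [17]. From any initial state, $S_n^*>2N(n)$ has probability at most $1/4$. At the first crossing of this level, the sum has modulus at most $2N(n)+1\le3N(n)$. Restarting the sum after each crossing gives

$$
P\big(S_n^*>3jN(n)\big)\le4^{-j}.
$$

For $\beta=1/(3K_0\sqrt n)$ it follows that $\mathbb E_\rho e^{\beta S_n^*}\le\sum_{j\ge0}e^{j+1}4^{-j}\le e^3$. By restart,

$$
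\mathbb E\,e^{\beta|S_T|}\le e^{3\lceil T/n\rceil}.
$$

Let $x$ be as in Lemma 1. If $x\le T$, take $n=\lceil T/x\rceil$ and $\alpha=6x$. Lemma 1 then gives

$$
C_D\le\tfrac12+31K_0\sqrt{x/T}
$$

with probability at least $1-\eta$. For $x>T$ this bound is trivial. Since $x=O(D^4\ln(2T/\eta))$, we obtain (5). ∎

## Appendix F: Constructions and special cases

*A stochastic counter: the converse in Theorem 1.* Let $q$ attain the minimum in $Q$. Let $D$ be the least multiple of $q$ with $D\ge\pi^2Q/(4\varepsilon)$. Then $D\le4Q/\varepsilon$.

The memory holds a multiple of $2\pi/D$ modulo $2\pi$, initially zero. At each step the network subtracts this angle from the input phase. It then adds to the memory one of the two multiples of $2\pi/D$ adjacent to $v$, chosen at random so that the mean increment is $v$.

Since $q$ divides $D$, the distance $\xi$ from $v$ to $(2\pi/D)\mathbb Z$ satisfies

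$$
\xi\le\frac\pi2|1-\lambda^q|\le\frac{\pi Q}{2T}.
$$

Each increment has variance at most $2\pi\xi/D$. The accumulated error $\Delta$ thus has $\mathbb E\Delta^2\le\pi^2Q/D$ at all times up to $T$. The infidelity is $\mathbb E\sin^2(\Delta/2)\le\pi^2Q/(4D)\le\varepsilon$.

If $\lambda^q=1$, the same construction with $D=q$ makes no error. This proves the first sentence of Theorem 2. ∎

*One memory qubit: the lower bound in Theorem 2.* Start the memory in $(|\!\downarrow\rangle+|\!\uparrow\rangle)/\sqrt2$. At each step, couple it to a fresh hidden qubit by the isometry

$$
|\!\downarrow\rangle\mapsto|\!\downarrow\downarrow\rangle,\qquad|\!\uparrow\rangle\mapsto\lambda^{-1}\sqrt{1-1/T}\,|\!\uparrow\downarrow\rangle+T^{-1/2}|\!\downarrow\uparrow\rangle ,
$$

where the memory is written first. The hidden qubit at step $t$ has $z=T^{-1/2}(1-1/T)^{t/2}\lambda^{-t}$.

Measure the hidden qubit with the POVM $\{\frac12|j\pi/2\rangle\langle j\pi/2|\}_{j=0}^3$, and add $j\pi/2$ to the input phase. Since $\mathbb E\,i^j=z/2$, (A1) gives the fidelity

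$$
\frac12+\frac{(1-1/T)^{t/2}}{4\sqrt T}\ge\frac12+\frac1{8\sqrt T}\qquad(0\le t<T)
$$

for every input. ∎

*Proof of Proposition 1.* (a) By linearity, a qubit channel maps $|\phi\rangle$ to a state with $z=a_0+a_1e^{i\phi}+a_{-1}e^{-i\phi}$. Each $a_j$ is a Fourier coefficient of a function bounded by one, so $|a_j|\le1$. Put $\Sigma_j=\sum_{t<T}\lambda^te^{-ij\phi_t}$. By (A1),

$$
C_1\le\frac12+\frac{|\Sigma_0|+|\Sigma_1|+|\Sigma_2|}{2T}.
$$

We have $|\Sigma_0|\le2/|1-\lambda|$. Hoeffding's inequality, applied to the real and imaginary parts, gives $|\Sigma_1|,|\Sigma_2|\le2\sqrt{T\ln(8/\eta)}$ with probability at least $1-\eta$.

A suitable constant output has cost $\frac12+|\Sigma_1|/(2T)$. Since $\mathbb E|\Sigma_1|^2=T$ and $\mathbb E|\Sigma_1|^4\le2T^2$, the Paley–Zygmund inequality gives $|\Sigma_1|^2\ge T/2$ with probability at least $1/8$.

(b) For a classical memory, the matrix $O$ of Appendix E is diagonal. On diagonal matrices, $\mathcal T$ acts as $\lambda\mathsf P$ for a stochastic matrix $\mathsf P$. By the Perron–Frobenius theorem, the eigenvalues of $\mathsf P$ of modulus one are roots of unity of order at most $D$.

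So $1-\lambda\mathsf P$ is invertible for every $D\times D$ stochastic matrix. By compactness its inverse is uniformly bounded. Hence $O_T=(1-(\lambda\mathsf P)^T)(1-\lambda\mathsf P)^{-1}O$ is bounded in terms of $D$ and $v$, and (A2) gives the claim. ∎
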